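\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On $\Gr{H}$-Intersecting Graph Families\\ and Roots of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize \noindent {\bf Abstract.}
Let $\Gr{H}$ be a graph with at least one edge, and let $\chi(\Gr{H})$ be its chromatic number.
Using Shearer's lemma, Sason (2025) proved that an $\Gr{H}$-intersecting family of graphs on $n$
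labeled vertices has at most $2^{\binom{n}{2}-(\chi(\Gr{H})-1)}$ members. This note gives a short,
self-contained proof that uses no entropy. To each nonempty $\Gr{H}$-intersecting family we attach
a monic polynomial that vanishes at $1, \ldots, \chi(\Gr{H})-1$. The absolute values of its
coefficients add up to at most the reciprocal of the density of the family, and the triangle inequality
shows that these roots force the same sum to be large. For $\chi(\Gr{H}) \geq 3$, the proof also gives the bound
$2^{\binom{n}{2}-2}/(\chi(\Gr{H})-2)!$, which is smaller than Sason's when $\chi(\Gr{H}) \geq 5$.

\vspace*{0.1cm}

\noindent {\bf 2020 Mathematics Subject Classification (MSC).} 05D05, 05C15, 05C31, 05C35.\par}

\section{Introduction}
\label{section: introduction}

A family of graphs on a common set of $n$ vertices is $\Gr{H}$-intersecting if any two of its members
share a copy of the graph $\Gr{H}$. The basic problem is to bound the density of such a family, that is,
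its size divided by $2^{\binom{n}{2}}$. If $\Gr{H}$ has an edge, then the family contains no
complementary pair of graphs, so its density is at most $\tfrac12$.

For the triangle, Simonovits and S\'{o}s conjectured that the largest density is $\tfrac18$.
Chung, Graham, Frankl, and Shearer \cite{ChungGFS86} obtained the bound $\tfrac14$ from the entropy
inequality now called Shearer's lemma, and Ellis, Filmus, and Friedgut \cite{EllisFF12} proved the
conjecture by Fourier analysis. For the complete graph $\Gr{K}_t$, the sharp bound $2^{-\binom{t}{2}}$
was then established for $t=4$ by Berger and Zhao \cite{BergerZ23}, for $t=5$ by Mani and Zhang
(as reported in \cite{FangH26}), and for all sufficiently large $t$ by Fang and Huang \cite{FangH26},
who also gave a short proof for $t=3$. The results for $t=3$ and $t=4$ apply to every graph
$\Gr{H}$ of chromatic number~$t$.

A bound for every graph $\Gr{H}$ with at least one edge was derived by Sason \cite{Sason25}.
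The main result of that paper (Proposition~3.1 there) states that the density is at most
$2^{-(\chi(\Gr{H})-1)}$. Its proof extends the one in \cite{ChungGFS86}. It partitions the vertices
into $\chi(\Gr{H})-1$ nearly equal classes, bounds the trace of the family on the edges inside the
classes, counts those edges, and combines all the partitions by double counting and Shearer's lemma.
The counting can be shortened by taking a random partition, but the proof then still rests on Shearer's lemma
and on the entropy inequalities behind it.

This note proves the same result, for all $\Gr{H}$ with at least one edge and all $n$, without
entropy or any substitute for Shearer's lemma. We define a version of the chromatic polynomial for a
family of graphs. Expanding one product bounds its coefficients in terms of the size of the family, and
expanding a second product shows that it vanishes at $1, \ldots, \chi(\Gr{H})-1$. Each of these roots
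then accounts for a factor of~2. The estimates need only the nonnegativity of squares and the triangle
inequality, and the proof invokes no external result. Since the larger roots in fact account for more
than a factor of~2, the argument also bounds the density by $1/\bigl(4 \, (\chi(\Gr{H})-2)!\bigr)$
when $\chi(\Gr{H}) \geq 3$. It does not recover the sharp bounds listed above.

The two expansions are special cases of identities from the Fourier approach
\cite{EllisFF12,BergerZ23,Friedgut08,Li26}, and the polynomial is modeled on a formula of Whitney
\cite{Whitney32}. The contribution here is to read the identities for different numbers of colors as
roots of a single polynomial. This avoids the laborious part of the Fourier approach, which is to
construct an operator and verify bounds on its eigenvalues. Remark~\ref{remark: sources} gives
detailed attributions.

Section~\ref{section: preliminaries} proves an elementary inequality for polynomials and fixes the
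notation. Section~\ref{section: main} proves the bound and discusses the argument.

\section{Preliminaries}
\label{section: preliminaries}

\subsection{The length of a polynomial}

\begin{definition}[Length]
The {\em length} $L(P)$ of a real polynomial $P$ is the $\ell_1$-norm of its vector of coefficients:
$L\bigl(\sum_j b_j x^j\bigr) \triangleq \sum_j |b_j|$.
\end{definition}

\begin{proposition}
\label{proposition: length}
Let $r \geq 1$ be an integer, and let $P$ be a monic real polynomial with $P(1) = \cdots = P(r) = 0$.
Then, $L(P) \geq 2^r$.
\end{proposition}

\begin{proof}
We use induction on $r$.
\begin{itemize}
\item Let $r \leq 2$. Let $d$ be the degree of $P$, and let $-b$ be the sum of its negative
coefficients. Then $0 = P(r) \geq r^d - b \, r^{d-1}$, so $b \geq r$. Since $P(1)=0$, the positive
coefficients add up to $b$. Hence, $L(P) = 2b \geq 2r = 2^r$.
\item Let $r \geq 3$. Write $P = (x-r) Q$, where $Q$ is monic and vanishes at $1, \ldots, r-1$.
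By the triangle inequality,
\begin{align}
\label{eq: step}
L(P) \geq L(rQ) - L(xQ) = (r-1) \, L(Q),
\end{align}
which is at least $2 \cdot 2^{r-1}$ by the induction hypothesis. \qedhere
\end{itemize}
\end{proof}

\subsection{Graph families and colorings}

All graphs are finite, simple, and undirected. Let $[n] \triangleq \{1, \ldots, n\}$, and let $\set{U}$
be the set of the $\binom{n}{2}$ edges of the complete graph on $[n]$. A graph on $[n]$ is identified
with its edge set, which is a subset of $\set{U}$.

\begin{definition}[$\Gr{H}$-Intersecting Family]
A family $\set{G}$ of graphs on $[n]$ is {\em $\Gr{H}$-intersecting} if $\Gr{G} \cap \Gr{G}'$ has a
subgraph isomorphic to $\Gr{H}$ for all $\Gr{G}, \Gr{G}' \in \set{G}$, not necessarily distinct.
\end{definition}

A {\em $q$-coloring} is any map $\varphi \colon [n] \to [q]$, and $\set{M}_\varphi \subseteq \set{U}$
denotes the set of edges whose two endpoints receive the same color. For $\set{T} \subseteq \set{U}$,
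let $c(\set{T})$ be the number of connected components of the graph $([n], \set{T})$, isolated vertices
included. The inclusion $\set{T} \subseteq \set{M}_\varphi$ means that $\varphi$ is constant on each
of these components, so it holds for exactly $q^{c(\set{T})}$ of the $q$-colorings.

\section{Intersecting families of graphs}
\label{section: main}

\begin{proposition}[Sason, \cite{Sason25}]
\label{proposition: main}
If $\Gr{H}$ has at least one edge, then every $\Gr{H}$-intersecting family $\set{G}$ of graphs on
$[n]$ satisfies
\begin{align}
\label{eq: main}
|\set{G}| \leq 2^{\binom{n}{2}-(\chi(\Gr{H})-1)}.
\end{align}
\end{proposition}

\begin{proof}
We may assume that $\set{G}$ is nonempty. Let $r \triangleq \chi(\Gr{H})-1 \geq 1$.
\begin{itemize}
\item {\em The polynomial.} Draw $\Gr{G}$ and $\Gr{G}'$ independently and uniformly from $\set{G}$.
For $e \in \set{U}$, let $X_e = -1$ if $e$ lies in exactly one of them, and $X_e = 1$ otherwise.
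For $\set{T} \subseteq \set{U}$, independence gives
\begin{align}
\label{eq: weights}
a_{\set{T}} \triangleq \Ex \prod_{e \in \set{T}} X_e
= \Ex \Bigl[ (-1)^{|\set{T} \cap \Gr{G}|} \, (-1)^{|\set{T} \cap \Gr{G}'|} \Bigr]
= \Bigl( \Ex \, (-1)^{|\set{T} \cap \Gr{G}|} \Bigr)^2 \geq 0.
\end{align}
Define
\begin{align}
\label{eq: polynomial}
P(x) \triangleq \sum_{\set{T} \subseteq \set{U}} (-1)^{|\set{T}|} \, a_{\set{T}} \, x^{c(\set{T})}.
\end{align}
This polynomial is monic, since $a_{\varnothing} = 1$ and only $\set{T} = \varnothing$ has $n$ components.

\item {\em Its length.} We have
\begin{align}
\label{eq: length}
L(P) \leq \sum_{\set{T} \subseteq \set{U}} a_{\set{T}}
= \Ex \prod_{e \in \set{U}} (1+X_e)
= 2^{\binom{n}{2}} \, \Pr[\Gr{G} = \Gr{G}']
= \frac{2^{\binom{n}{2}}}{|\set{G}|},
\end{align}
where the inequality holds since $a_{\set{T}} \geq 0$, the first equality follows by expanding the
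product, and the second holds since the product is $2^{\binom{n}{2}}$ if $\Gr{G} = \Gr{G}'$ and zero otherwise.

\item {\em Its roots.} Let $q \in [r]$. Since $q^{c(\set{T})}$ counts the $q$-colorings $\varphi$ with
$\set{T} \subseteq \set{M}_\varphi$,
\begin{align}
\label{eq: roots}
P(q) = \sum_{\varphi \colon [n] \to [q]} \; \sum_{\set{T} \subseteq \set{M}_\varphi} (-1)^{|\set{T}|} \, a_{\set{T}}
= \sum_{\varphi \colon [n] \to [q]} \Ex \prod_{e \in \set{M}_\varphi} (1-X_e).
\end{align}
The graph $\Gr{G} \cap \Gr{G}'$ contains a copy of $\Gr{H}$, so it has no proper $q$-coloring.
Hence, each $\set{M}_\varphi$ contains an edge $e \in \Gr{G} \cap \Gr{G}'$, for which $1-X_e = 0$.
Every product in \eqref{eq: roots} therefore vanishes, and $P(q)=0$.
\end{itemize}
Proposition~\ref{proposition: length} and \eqref{eq: length} now give
$2^r \leq L(P) \leq 2^{\binom{n}{2}}/|\set{G}|$, which is \eqref{eq: main}.
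\end{proof}

Keeping the factor $r-1$ in \eqref{eq: step}, instead of replacing it by~2, gives the next result.

\begin{corollary}
\label{corollary: factorial}
If $\chi(\Gr{H}) \geq 3$, then every $\Gr{H}$-intersecting family $\set{G}$ of graphs on $[n]$ satisfies
\begin{align}
\label{eq: factorial}
|\set{G}| \leq \frac{2^{\binom{n}{2}}}{4 \, (\chi(\Gr{H})-2)!}.
\end{align}
\end{corollary}

\begin{proof}
In Proposition~\ref{proposition: length}, we have $L(P) \geq 4$ for $r=2$, so induction with
\eqref{eq: step} gives $L(P) \geq 4 \, (r-1)!$ for all $r \geq 2$. Use this in the last line of the
preceding proof.
\end{proof}

The bounds \eqref{eq: main} and \eqref{eq: factorial} coincide for $\chi(\Gr{H}) \in \{3,4\}$, and
\eqref{eq: factorial} is strictly smaller for $\chi(\Gr{H}) \geq 5$. The following example explains
the choice of $P$, and it also shows the limit of the method.

\begin{example}[The Chromatic Polynomial]
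Let $\set{G}$ consist of all graphs on $[n]$ that contain a fixed graph $\Gr{F} \subseteq \set{U}$.
By \eqref{eq: weights}, $a_{\set{T}} = 1$ if $\set{T} \subseteq \Gr{F}$, and $a_{\set{T}} = 0$ otherwise.
Thus, \eqref{eq: polynomial} becomes Whitney's expansion \cite{Whitney32} of the chromatic polynomial
of $([n], \Gr{F})$. If $\Gr{F}$ is a clique on $t$ vertices, then
\begin{align}
P(x) = x^{n-t+1} (x-1) \cdots (x-t+1), \qquad L(P) = t!.
\end{align}
Consequently, no sharpening of Proposition~\ref{proposition: length} alone can bring the density bound
for $\Gr{K}_t$ below $1/t!$. For $t \geq 3$, this exceeds the value $2^{-\binom{t}{2}}$ conjectured
in \cite{EllisFF12}.
\end{example}

\begin{remark}[Relation to Earlier Proofs]
\label{remark: sources}
The observation that $\set{M}_\varphi$ meets $\Gr{G} \cap \Gr{G}'$ comes from \cite{ChungGFS86} for two
colors, and it is used in \cite{Sason25} with $\chi(\Gr{H})-1$ colors. Up to normalization, the numbers
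$a_{\set{T}}$ are the squared Fourier coefficients of the indicator function of $\set{G}$, and the
equalities in \eqref{eq: length} prove Parseval's identity for that function. Averaging Fourier
identities over random colorings is an idea of Ellis, Filmus, and Friedgut \cite{EllisFF12}. For each
fixed $q$, the equality $P(q)=0$ is an instance of Lemmas~2.2 and~2.3 of Berger and Zhao \cite{BergerZ23}.
The product in \eqref{eq: roots} is the unbiased case of a kernel that goes back to Friedgut
\cite{Friedgut08} and appears in this form in Section~2 of Li \cite{Li26}.
The constructions in \cite{EllisFF12,BergerZ23} fix the number of colors and combine several statistics
of the random coloring with carefully chosen coefficients. The proof above uses a single statistic,
namely the number of colorings with $\set{T} \subseteq \set{M}_\varphi$, and varies the number of colors.
\end{remark}

\begin{remark}[Relation to the Mahler Measure]
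Lower bounds on the length of a monic polynomial with prescribed roots have been studied in number
theory (see Schinzel \cite{Schinzel06}), and Proposition~\ref{proposition: length} is an easy weak form
of a known inequality. Dobrowolski \cite{Dobrowolski12} proved that a monic polynomial $P$ with complex
roots $z_1, \ldots, z_d$, at least one of which lies on the unit circle, satisfies
$L(P) \geq 2 \prod_{j} \max\{1, |z_j|\}$. This theorem is not used above. Substituting it for
Proposition~\ref{proposition: length} improves the denominator in \eqref{eq: factorial} to
$2 \, (\chi(\Gr{H})-1)!$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ChungGFS86}
F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, ``Some intersection theorems for ordered
sets and graphs,'' {\em Journal of Combinatorial Theory, Series~A}, vol.~43, no.~1, pp.~23--37, 1986.

\bibitem{EllisFF12}
D. Ellis, Y. Filmus, and E. Friedgut, ``Triangle-intersecting families of graphs,''
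{\em Journal of the European Mathematical Society}, vol.~14, no.~3, pp.~841--885, 2012.

\bibitem{BergerZ23}
A. Berger and Y. Zhao, ``$K_4$-intersecting families of graphs,'' {\em Journal of Combinatorial Theory,
Series~B}, vol.~163, pp.~112--132, 2023. Lemma numbers refer to \url{https://arxiv.org/abs/2103.12671}

\bibitem{FangH26}
Y. Fang and H. Huang, ``Extremal $K_t$-intersecting graph families for large $t$,'' preprint,
November 2026. \url{https://arxiv.org/abs/2611.27793}

\bibitem{Sason25}
I. Sason, ``On H-intersecting graph families and counting of homomorphisms,'' {\em AIMS Mathematics},
vol.~10, no.~3, pp.~6355--6378, 2025. \url{https://arxiv.org/abs/2501.02894}

\bibitem{Friedgut08}
E. Friedgut, ``On the measure of intersecting families, uniqueness and stability,''
{\em Combinatorica}, vol.~28, no.~5, pp.~503--528, 2008.

\bibitem{Li26}
C. Li, ``On $p$-spread measures,'' preprint, September 2026. \url{https://arxiv.org/abs/2609.08967}

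\bibitem{Whitney32}
H. Whitney, ``A logical expansion in mathematics,'' {\em Bulletin of the American Mathematical Society},
vol.~38, no.~8, pp.~572--579, 1932.

\bibitem{Schinzel06}
A. Schinzel, ``On the reduced length of a polynomial with real coefficients,''
{\em Functiones et Approximatio Commentarii Mathematici}, vol.~35, pp.~271--306, 2006.

\bibitem{Dobrowolski12}
E. Dobrowolski, ``On a question of Schinzel about the length and Mahler's measure of polynomials that
have a zero on the unit circle,'' {\em Acta Arithmetica}, vol.~155, no.~4, pp.~453--463, 2012.

\end{thebibliography}
\end{document}
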